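# THE EXACT LOSS IN MODELLING A KERNEL BARRIER FOR SDO OF ORDER n ≥ 4 BY MATRIX INEQUALITIES AND SMALL TAME CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In linear optimization, a kernel barrier splits into convex constraints with few variables. We ask whether the same is possible in semidefinite optimization (SDO). Let $\mathcal B_n(\tau)$ be the set of all positive definite pairs $(X,S)$ of order $n$ on which the power part of the barrier of Guemmaz, Djeffal and Bounibane is at most $\tau$. We allow extra variables, linear matrix inequalities of any size, and finitely many tame (o-minimally definable) convex constraints in at most $d$ variables each. For $n\ge4$ and $d\ge2$, the least $\gamma$ such that a set of this kind lies between $\mathcal B_n(\tau)$ and $\mathcal B_n(\gamma\tau)$ is exactly $\min\{\lceil n/2\rceil,\,n+1-k\}$, where $k$ is the largest integer with $k\le n$ and $k(k+1)\le d$. In particular, an exact description needs one constraint with as many variables as the pair itself.

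## 1. INTRODUCTION

Kernel functions entered the theory of interior-point methods with the work of Peng, Roos and Terlaky [15] and of Bai, El Ghami and Roos [2]. A kernel defines both a search direction and a neighbourhood of the central path. For SDO, Guemmaz, Djeffal and Bounibane [11] proposed

$$\psi_s(t)=\frac{t^2-1}{2}-\frac{\log t}{2}+\varphi_s(t)-\varphi_s(1),\qquad \varphi_s(t)=\frac1{2s}\sum_{j=1}^s\frac{t^{1-jq}}{jq-1},\tag{1.1}$$

with $q>1$ and an integer $s\ge1$. On the feasible set, the quadratic term gives an affine function, and the logarithmic term gives two log-determinants. Conic solvers handle both. This paper is about the remaining term $\varphi_s$. **Can it be assembled from linear matrix inequalities (LMIs) and smaller convex constraints, and if not, how much is lost?**

Many convex matrix functions can be assembled in this way. Examples are the spectral functions of one matrix [3] and Lieb's trace functions with rational exponents [8]. On the other hand, Scheiderer [18] found convex semialgebraic sets that LMIs cannot describe, and further examples appear in [4, 14]. Fawzi [7], Averkov [1] and Saunderson [17] proved obstructions to descriptions in which every cone, including the semidefinite ones, is small or has short chains of faces. We allow LMIs of unrestricted size together with arbitrary tame convex constraints in $d$ variables. To our knowledge, the published obstructions do not cover this combination.

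Let $\gamma(n,d)$ be the smallest factor by which such a model must relax the threshold, the model being valid for all positive definite pairs. We prove that, for $n\ge4$ and $d\ge2$,

$$\gamma(n,d)=\min\{\lceil n/2\rceil,\ n+1-k(d)\},\qquad k(d)=\max\{k\le n:\ k(k+1)\le d\}.\tag{1.2}$$

Thus constraints in up to $n^2/4$ variables are no better than constraints in two variables. Even a solver that supports the same barrier in order $n-1$ loses a factor $2$ in order $n$. It also follows that no family of tame convex sets of bounded dimension, added to LMIs, describes all convex semialgebraic sets.

The passage from a model to certificates of nonnegativity follows Gouveia, Parrilo and Thomas [10] and Scheiderer [18]. Symmetric models were studied in [9], where symmetry is a hypothesis. Here we derive it, by imitating Borel's fixed point theorem [5].

Sect. 2 states the problem. Sect. 3 gives the properties of the barrier and two explicit models. In Sect. 4 we show that the better of these two models is optimal. Some values are listed in Sect. 5, and Sect. 6 concludes.

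## 2. STATEMENT OF THE PROBLEM

### 2.1. The barrier as a function of the pair

Consider the SDO problem and its dual,

$$\min\{C\bullet X:\ A_i\bullet X=b_i\ \forall i,\ X\succeq0\},\qquad \max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq0\Big\},$$

with real symmetric matrices of order $n$. After rescaling $X$, we take the barrier parameter $\mu=1$. For $X,S\succ0$, the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of the Nesterov–Todd scaled matrix $V$ are the square roots of those of $XS$. The proximity function of [11] is

$$\Phi_s=\tfrac12(X\bullet S-n)-\tfrac14\log\det(XS)+\sum_i\varphi_s(\lambda_i)-n\varphi_s(1).$$

The group $GL_n$ acts on pairs by $g\cdot(X,S)=(gXg^T,g^{-T}Sg^{-1})$. This action preserves the $\lambda_i$, and every orbit contains $(\Lambda,\Lambda)$ with $\Lambda=\operatorname{diag}(\lambda_i)$.

### 2.2. A generic model

Fix an o-minimal expansion of the real exponential field, and call its definable sets and maps *tame*. By Wilkie's theorem [20], one may take the sets given by first-order formulas in real polynomials and $\exp$. These include all semialgebraic sets and the exponential and power cones. We use the following facts [6].

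- Sets defined from tame sets by first-order formulas are tame.
- A tame family of nonempty sets has a tame selection.
- A tame function of one variable is piecewise continuous and has finitely many isolated zeros. If it is bounded, it has a limit at infinity.

Throughout, $\varphi$ is a tame decreasing bijection of $(0,\infty)$ such that $\varphi(e^y)$ is convex. Then $\varphi$ is convex. The function $\varphi_s$ has these properties. Put

$$\mathcal B_n(\tau)=\Big\{(X,S):\ X,S\succ0,\ \sum_i\varphi(\lambda_i)\le\tau\Big\},\qquad\tau>0.$$

**Definition 2.1.** A set $M$ has a *$d$-model* if

$$M=\{z:\ \exists y,\ \ \mathcal A_0(z,y)\succeq0,\ \ \mathcal A_i(z,y)\in C_i\ \ (1\le i\le l)\},$$

where the maps $\mathcal A_i$ are affine and each $C_i$ is a tame convex set in a space of dimension at most $d$. There is no bound on $l$, on the dimension of $y$, or on the order of $\mathcal A_0$.

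We denote by $\gamma(n,d)$ the infimum of the $\gamma$ for which some $M$ with a $d$-model satisfies

$$\mathcal B_n(\tau)\subseteq M\subseteq\mathcal B_n(\gamma\tau).$$

For diagonal $X$ and $S$, that is, for linear optimization, nothing is lost with $d=2$. One writes $z_i^2\le X_{ii}S_{ii}$, $\varphi(z_i)\le t_i$ and $\sum t_i\le\tau$.

## 3. THE PROPERTIES OF THE BARRIER

We use a standard majorization inequality [13]. If $a$ and $b$ are increasing vectors and $\phi$ is convex and nonincreasing, then

$$\sum_{i\le r}a_i\ge\sum_{i\le r}b_i\ \text{ for all } r\quad\Longrightarrow\quad\sum_i\phi(a_i)\le\sum_i\phi(b_i).\tag{3.1}$$

The next two lemmas are known; see Uhlmann [19] and Hiai [12].

**Lemma 3.1.** *If $U,W\in\mathbb R^{n\times r}$ and $U^TW=I$, then $\lambda_i(X,S)\le\lambda_i(U^TXU,W^TSW)$ for $i\le r$.*

*Proof.* From $S^{-1}\succeq W(W^TSW)^{-1}W^T$ we get $U^TS^{-1}U\succeq(W^TSW)^{-1}$. Now apply the Courant–Fischer theorem to the quotient $x^TXx/x^TS^{-1}x$ with $x$ in the range of $U$. □

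**Lemma 3.2.** *If $\phi$ is convex and nonincreasing, then $\sum_i\phi(\lambda_i)$ is jointly convex in $(X,S)$.*

*Proof.* We have
$$2(\lambda_1+\dots+\lambda_r)=\min\{\operatorname{Tr}U^TXU+\operatorname{Tr}W^TSW:\ U^TW=I_r\}.$$
The inequality "$\le$" follows from Lemma 3.1 and the bound $2\sum\lambda_i\le\operatorname{Tr}X+\operatorname{Tr}S$, applied to the compressed pair. Equality is attained at $(\Lambda,\Lambda)$, and hence on its whole orbit. So the partial sums are concave, and (3.1) gives the claim. □

Write $X=PP^T$ and $S=Q^TQ$ with $P,Q$ upper triangular. The singular values of $R=QP$ are the $\lambda_i$. For a partition $n=n_1+n_2$, let $R_1,R_2$ be the diagonal blocks of $R$. They correspond in the same way to the pairs $(X/X_{22},S_{11})$ and $(X_{22},S/S_{11})$, where the slash denotes a Schur complement.

Let $(J_1\ J_2)$ be the matching partition of the columns of $I$. For $a_0,a_1,a_2>0$, the conditions $\lambda_1\ge a_0$, $\sigma_{\min}(R_1)\ge a_1$ and $\sigma_{\min}(R_2)\ge a_2$ are the LMIs

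$$\begin{pmatrix}X&a_0I\\a_0I&S\end{pmatrix}\succeq0,\qquad\begin{pmatrix}X&a_1J_1\\a_1J_1^T&S_{11}\end{pmatrix}\succeq0,\qquad\begin{pmatrix}X_{22}&a_2J_2^T\\a_2J_2&S\end{pmatrix}\succeq0.\tag{3.2}$$

The first one also forces $X,S\succ0$.

**Lemma 3.3.** *Let $n_1=\lfloor n/2\rfloor\ge1$ and $\alpha_j=\sigma_{\min}(R_j)$. Then*
$$\lambda_1\lambda_2\le\alpha_1\alpha_2\le\lambda_i\lambda_{n+1-i},\qquad1\le i\le n_1.$$

*Proof.* Compress $R^{-1}$ to the top left and right singular vectors of its two diagonal blocks. The result is a triangular matrix of order $2$ with determinant $1/(\alpha_1\alpha_2)$. This is at most $1/(\lambda_1\lambda_2)$, which proves the first inequality.

For the second, write
$$R=\begin{pmatrix}R_1/\alpha_1&0\\0&I\end{pmatrix}\begin{pmatrix}\alpha_1I&B\\0&\alpha_2I\end{pmatrix}\begin{pmatrix}I&0\\0&R_2/\alpha_2\end{pmatrix}.$$
The outer factors have no singular value below $1$. Hence $\lambda_i\ge\tilde\lambda_i$, where the $\tilde\lambda_i$ are the increasing singular values of the middle factor.

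A singular value decomposition of $B$ splits the middle factor into $n_1$ triangular blocks with diagonal $(\alpha_1,\alpha_2)$ and, for odd $n$, the scalar $\alpha_2$. The two singular values of each block have product $\alpha_1\alpha_2$ and enclose $\alpha_1$ and $\alpha_2$. So $\tilde\lambda_i\tilde\lambda_{n+1-i}=\alpha_1\alpha_2$. □

**Theorem 3.1.** *For $n\ge2$ and $d\ge2$, we have $\gamma(n,d)\le\min\{\lceil n/2\rceil,\ n+1-k(d)\}$, and a $d$-model achieves this bound.*

*Proof.* *First model.* Take $n_1=\lfloor n/2\rfloor$. Impose (3.2) and
$$y_1\le y_2,\qquad y_1\le\log a_0,\qquad y_1+y_2\le\log a_1+\log a_2,\qquad\varphi(e^{y_1})+\varphi(e^{y_2})\le\tau.$$
With one extra variable for each nonlinear term, this is a $2$-model. It contains $\mathcal B_n(\tau)$: take $y_i=\log\lambda_i$ and use Lemma 3.3.

At any point of the model, Lemma 3.3 and (3.1), applied to $\varphi\circ\exp$, give $\varphi(\lambda_i)+\varphi(\lambda_{n+1-i})\le\tau$ for $i\le n_1$. A middle eigenvalue contributes at most $\varphi(\lambda_1)\le\tau$. The total is at most $\lceil n/2\rceil\tau$.

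*Second model.* Take $n_1=k=k(d)$ and impose
$$\lambda_1\ge\varphi^{-1}(\tau),\qquad X\succeq\operatorname{diag}(Y,0),\qquad(Y,S_{11})\in\mathcal B_k(\tau).$$
This is a $k(k+1)$-model by Lemma 3.2. The first $k$ columns of $R^{-1}$ consist of $R_1^{-1}$ and zeros. So the increasing singular values $\lambda_i'$ of $R_1$ satisfy $\lambda_i\le\lambda'_i\le\lambda_{i+n-k}$.

The left inequality shows that the model contains $\mathcal B_n(\tau)$, with $Y=X/X_{22}$. At any point of the model we have $Y\preceq X/X_{22}$, so $\sum\varphi(\lambda_i')\le\tau$. The right inequality then gives $\sum\varphi(\lambda_i)\le(n-k)\tau+\tau$. □

## 4. COMPLEXITY ANALYSIS OF THE MODELS

We now prove the matching lower bound. Up to Theorem 4.1, we assume

$$n\ge4,\qquad n/2<k<n,\qquad d<(k+1)(k+2),\qquad GL_n\cdot z_0\subseteq M\subseteq K.\tag{4.1}$$

Here $z_0=(X_0,S_0)$, the set $M$ has a $d$-model, and $K$ is a convex, $GL_n$-invariant, relatively closed set of positive definite pairs.

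Let $N$ be the group of upper triangular matrices with unit diagonal, and let $G=\{e^tu:\ t\in\mathbb R,\ u\in N\}$. The matrix units are denoted by $E_{ij}$. Fix an affine function $\ell\ge0$ on $K$, and put $f(g)=\ell(g\cdot z_0)$ for $g\in G$. The letter $C$ denotes constants that may change from line to line.

### 4.1. Invariant certificates

Let $\mathcal U_0,\dots,\mathcal U_l$ be finite-dimensional spaces of tame functions on $G$. We call them *admissible* if two conditions hold:

- for $i\ge1$, we have $1\in\mathcal U_i$ and $\dim\mathcal U_i\le d+1$;
- every left translate of $f$ can be written, with a fixed number of squares, as

$$\sum_jh_j^2+\sum_{i=1}^lp_i,\qquad h_j\in\mathcal U_0,\quad p_i\in\mathcal U_i,\quad p_i\ge0.\tag{4.2}$$

**Lemma 4.1.** *Admissible spaces exist.*

*Proof.* Append a diagonal entry $1$ to $\mathcal A_0$. Let $F$ be the set of feasible $(z,y)$ in the model, and let $L$ be its affine hull. For $0\le i\le l$, let $F_i\subseteq L$ be cut out by the $i$-th constraint alone. These convex sets have a common interior point in $L$. By [16, Corollary 16.4.1], the support function of their intersection is the attained infimal convolution of their support functions. Hence any affine $\ell'\ge0$ on $M$ equals $\sum\ell_i$ on $L$, with $\ell_i$ affine and nonnegative on $F_i$.

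For $i\ge1$, the set $F_i$ is a union of fibres of $\mathcal A_i|_L$. So $\ell_i$ is an affine function of $\mathcal A_i$.

The kernel of $\mathcal A_0$ at an interior point of $F_0$ is annihilated by $\mathcal A_0$ on all of $L$. After this kernel is removed, Slater's condition holds. Semidefinite duality gives $\ell_0=B\bullet\mathcal A_0$ with $B\succeq0$, and on $F$ this equals $\|B^{1/2}\mathcal A_0^{1/2}\|_F^2$.

Select $y(g)$ tamely with $(g\cdot z_0,y(g))\in F$. Along this selection, let $\mathcal U_0$ be spanned by the entries of $\mathcal A_0^{1/2}$, and let $\mathcal U_i$ be spanned by $1$ and the entries of $\mathcal A_i$. The translate $f(g_0g)$ comes from $\ell'(z)=\ell(g_0\cdot z)$, which is nonnegative on $K\supseteq M$. So it has the form (4.2). □

A function on $G$ is *elementary* if it is a finite sum $p(t,u)=\sum_\rho e^{\rho t}p_\rho(t,u)$ with real exponents $\rho$ and polynomials $p_\rho$.

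**Lemma 4.2.** *There are admissible spaces that are invariant under left translation by $G$ and consist of elementary functions.*

*Proof.* Let $a(\theta)$ be one of the one-parameter groups $I+\theta E_{ij}$ (with $i<j$) or $e^\theta I$. For a space $\mathcal U$, let $\mathcal U^\infty$ consist of the everywhere finite limits
$$g\mapsto\lim_{\theta\to\infty}h_\theta(a(\theta)g),$$
where $\theta\mapsto h_\theta$ is a tame curve in $\mathcal U$. This is a vector space of tame functions. Linear independence is witnessed by a determinant of values at finitely many points, so $\dim\mathcal U^\infty\le\dim\mathcal U$.

A shift of $\theta$ shows that $\mathcal U^\infty$ is invariant under the group $a$. Suppose that $\mathcal U$ is invariant under a subgroup $G'$ normalized by $a$. Then so is $\mathcal U^\infty$: for $g'\in G'$, use the curve $h_\theta(a(\theta)g'a(-\theta)\,\cdot)$.

This operation preserves admissibility. Given a translate $f'$ of $f$, select tamely a decomposition (4.2) of $f'(a(-\theta)\,\cdot)$, and evaluate it at $a(\theta)g$. Every term lies in $[0,f'(g)]$. So all the $h_j$ and $p_i$ have limits, and the limits decompose $f'$.

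Apply the operation to the groups $I+\theta E_{ij}$ in order of decreasing $j-i$, and then to $e^\theta I$. Each of these normalizes the group generated by the earlier ones. We obtain $G$-invariant admissible spaces. In each space, keep only the functions bounded by a multiple of $\|g\|^2+\|g^{-1}\|^2$. The resulting subspaces are still invariant and admissible.

On these subspaces each $a(\theta)$ acts by a tame homomorphism, which is therefore continuous and of the form $\exp(\theta T)$. The eigenvalues of $T$ are real, since $e^{\alpha\theta}\cos\beta\theta$ is not tame for $\beta\ne0$. For $I+\theta E_{ij}$ the action grows polynomially in $\theta$, so $T$ is nilpotent. Every $u\in N$ is a product of such factors, with parameters polynomial in $u$. Hence all the functions are elementary. □

Consequently, $f$ is a sum of terms $p$, each a square $h_j^2$ or one of the $p_i$, that are elementary and satisfy

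$$0\le p(t,u)\le C\big(e^{2t}\|u\|^2+e^{-2t}\|u^{-1}\|^2\big).\tag{4.3}$$

From now on, a subscript on $p$ denotes an exponent. Letting $t\to\pm\infty$ in (4.3) shows that the exponents lie in $[-2,2]$. It also shows that $p_2$ and $p_{-2}$ do not depend on $t$, and that they are nonnegative polynomials of degree at most two in the entries of $u$ and of $u^{-1}$, respectively.

### 4.2. An estimate for small constraints

Call a position $(i,j)$ *far* if $j-i\ge k$. Let $H$ be the normal subgroup of $N$ formed by the matrices $I+\eta$ with $\eta$ supported on far positions. A function of $(t,u)$ is *banded* if it does not depend on the far entries of $u$. Equivalently, it is constant on the cosets of $H$. This notion is unchanged under $u\mapsto u^{-1}$.

Write $p=p^++p_0+p^-$, where $p^+$ and $p^-$ collect the positive and the negative exponents.

**Lemma 4.3.** *Let $p\in\mathcal U_i$, $i\ge1$, satisfy (4.3), with the spaces of Lemma 4.2. Then $p_2$ or $p_{-2}$ is banded.*

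*Proof.* Suppose that $p_2$ depends on a far entry $u_{ab}$. Since $p_2\ge0$, the coefficient $c$ of $u_{ab}^2$ is positive. The span of the left translates of $p_2$ has dimension equal to the rank of the kernel $(g,u)\mapsto p_2(gu)$. Take
$$g=I+\sum_{a<r\le b}x_rE_{ar},\qquad u=I+\sum_{a\le r<b}y_rE_{rb}.$$
Multiply $x_b,y_a$ by $\theta^2$ and the other variables by $\theta$. As $\theta\to\infty$,
$$\theta^{-4}p_2(gu)\to c\,\langle\xi,\zeta\rangle^2,\qquad\xi=(1,x_{a+1},\dots,x_b),\quad\zeta=(y_a,\dots,y_{b-1},1).$$
The limit kernel has rank $\binom{b-a+2}2$, and rank cannot increase in a limit. So the translates of $p_2$ span at least $\binom{k+2}2$ dimensions. The same holds for $p_{-2}$ if it is not banded, by using $(gu)^{-1}=u^{-1}g^{-1}$.

By invariance, $\mathcal U_i$ contains $e^{2t}p_2$, $e^{-2t}p_{-2}$ and their translates. It also contains $1$. If neither function were banded, we would get $d+1\ge(k+1)(k+2)+1$, contrary to (4.1). □

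**Lemma 4.4.** *Let $p$ be elementary, let it satisfy (4.3), and let $p_{-2}$ be banded. Then $p^-$ is banded, and*
$$p_0=\sum_{(i,j)\ \mathrm{far}}u_{ij}\,a_{ij}(u^{-1})+r,$$
*where $r$ is banded and the $a_{ij}$ are banded linear functions. If $p_2$ is also banded, then $p$ is banded.*

*Proof.* Fix $u$, a far position $(i,j)$, and an index $i<a<j$. Put $w=I+xE_{ia}+yE_{aj}+zE_{ij}$. The entries of $w^{-1}$ in these positions are $-x$, $-y$ and $z'=xy-z$.

Give $x,y,z$ the degrees $1,1,2$. By (4.3), $p(t,wu)$ has degree at most $4$, and its part $P$ of degree $4$ satisfies
$$0\le P\le C(e^{2t}z^2+e^{-2t}z'^2).$$
This bound is invariant under $(x,y)\mapsto(\theta x,y/\theta)$. So $P$ is a quadratic form in $z$ and $z'$. Its coefficients are exponential polynomials in $t$, bounded for all real $t$ by multiples of $e^{2t}$, $1$ and $e^{-2t}$. Hence
$$P=c_1e^{2t}z^2+c_2zz'+c_3e^{-2t}z'^2$$
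with constants $c_1,c_2,c_3$. Since $p_{-2}$ is banded, $c_3=0$. Then $P\ge0$ gives $c_2=0$. Thus the second derivative of $p$ at $u$ in the direction $E_{ij}u$ is $2c_1e^{2t}$.

Since $2k>n$, we have $(u+\eta)^{-1}=u^{-1}-u^{-1}\eta u^{-1}$ for $\eta$ supported on far positions. By (4.3), $p$ is therefore a nonnegative polynomial of degree at most two in the far entries.

Its Hessian in these entries is positive semidefinite. In the basis $\{E_{ij}u\}$, the diagonal entries of the Hessian are multiples of $e^{2t}$. So all its entries are $O(e^{2t})$ on $\mathbb R$, and are multiples of $e^{2t}$. Hence the Hessian is $e^{2t}$ times that of $p_2$, which is constant in the coordinates $u_{ij}$.

If $p_2$ is banded, then $p$ is affine and nonnegative in the far entries, and so it is banded. In general, the discriminant inequality gives, for far $(i,j)$,
$$|\partial p/\partial u_{ij}|\le Ce^t\sqrt p\le C\big(e^{2t}\|u\|+\|u^{-1}\|\big).$$
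So this derivative has no negative exponent, and $p^-$ is banded. Its part of exponent zero is independent of $t$ and is $O(\|u^{-1}\|)$. That part is therefore a linear function $a_{ij}(u^{-1})$, constants being absorbed by the unit diagonal. It is banded, because the Hessian has no part of exponent zero. □

We can now relax the relation $v=u^{-1}$. Write $\ell(t,u,v)=\ell(e^{2t}uX_0u^T,\ e^{-2t}v^TS_0v)$.

**Lemma 4.5.** *There is a bilinear form $\beta$ on matrices such that $\beta(u,u^{-1})$ is banded and*
$$\ell(t,u,v)+\beta(u,v-u^{-1})\ge0\tag{4.4}$$
*for all $t\in\mathbb R$ and all $u,v\in N$ with $uv\in H$.*

*Proof.* For each term $p$ of $f$, we find a decomposition $p_0=\beta_p(u,u^{-1})+r_p$, with $\beta_p$ bilinear and $r_p$ banded, such that
$$p^+(t,u)+p^-(t,v^{-1})+\beta_p(u,v)+r_p(t,u)\ge0\qquad\text{whenever } uv\in H.\tag{4.5}$$
Under this condition, banded functions agree at $u$ and $v^{-1}$.

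First let $p\in\mathcal U_i$ with $i\ge1$. The claim is symmetric under $(t,u,v)\mapsto(-t,v,u)$, so by Lemma 4.3 we may assume that $p_{-2}$ is banded. Take $\beta_p(u,v)=\sum u_{ij}a_{ij}(v)$ from Lemma 4.4. The left side of (4.5) then equals $p(t,u)\ge0$.

Next let $p=h^2$. Then $|h|\le C(e^t\|u\|+e^{-t}\|u^{-1}\|)$. So
$$h=e^th_+(u)+e^{-t}h_-(u^{-1})+h_*(t,u),$$
where $h_\pm$ are linear and $h_*$ has exponents in $(-1,1)$. The function $h_*^2$ satisfies (4.3) and has no exponent $\pm2$. By Lemma 4.4 it is banded, and so is $h_*$. Take $\beta_p(u,v)=2h_+(u)h_-(v)$. The left side of (4.5) then equals
$$\big(e^th_+(u)+e^{-t}h_-(v)+h_*(t,u)\big)^2\ge0.$$

Finally, write $\ell(t,u,v)=e^{2t}A(u)+c+e^{-2t}B(v)$, and put $\beta=\sum\beta_p$. Comparing exponents in $f=\sum p$ gives
$$\sum p^+=e^{2t}A(u),\qquad\sum p^-=e^{-2t}B(u^{-1}),\qquad\sum r_p=c-\beta(u,u^{-1}).$$
So $\beta(u,u^{-1})$ is banded, and the sum of the inequalities (4.5) is (4.4). □

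Put $m=n-k$ and $\nu=m+1$. For $1\le j\le m$, write $j'=j+k$. Then $j<\nu<j'$, and the position $(j,j')$ is far. The next lemma is needed only when $n=2m+1$.

**Lemma 4.6.** *If $m\ge2$, then $\beta(E_{12},E_{12'})=\beta(E_{21'},E_{12'})=0$.*

*Proof.* Let $u=I+aE_{12}+bE_{21'}+cE_{1'2'}+xE_{11'}+yE_{22'}$. Then
$$u^{-1}=I-aE_{12}-bE_{21'}-cE_{1'2'}+(ab-x)E_{11'}+(bc-y)E_{22'}+(ay+cx-abc)E_{12'}.$$
The polynomial $\beta(u,u^{-1})$ does not depend on $x$ or $y$. Its coefficient of $a^2y$ is $\beta(E_{12},E_{12'})$, which therefore vanishes.

Put $\beta_1=\beta(E_{21'},E_{12'})$, $\beta_2=\beta(E_{22'},E_{11'})$ and $\beta_3=\beta(E_{11'},E_{22'})$. The coefficients of $aby$, $bcx$ and $xy$ give
$$\beta_1+\beta_2=\beta_1+\beta_3=\beta_2+\beta_3=0.$$
Hence $\beta_1=0$. □

### 4.3. The loss bound

We show that a model which admits one small eigenvalue forces $K$ to admit $n-k+1$ of them.

**Theorem 4.1.** *Let $n\ge4$ and $n/2<k<n$. Let $\Lambda\succ0$ be diagonal with $\Lambda_{\nu\nu}=\lambda$, and let $\varepsilon>0$. There is a positive definite pair $z^*$ with $\lambda_{n-k+1}(z^*)\le\lambda+\varepsilon$ that has the following property. Whenever (4.1) holds with $z_0=\delta(\Lambda,\Lambda)$ for some $\delta>0$, we have $\delta z^*\in K$.*

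*Proof.* Let $\omega$ be large, and put $\Theta=\omega^2\sum_{j\le m}E_{jj'}$. We define triples $(t_j,u_j,w_j)$ for $0\le j\le m$, starting with $(t_0,u_0,w_0)=(0,I,I)$.

If $j\ge1$ and $j'>\nu+1$, put $i=\nu+1$, $e^{t_j}=\omega$, and
$$\begin{aligned}u_j&=I+\omega^3E_{j\nu}-\omega E_{\nu i}-\omega^4E_{ij'},\\ w_j&=I-\omega^3E_{j\nu}-\omega^4E_{ji}+\omega E_{\nu i}+\omega^5E_{\nu j'}+\omega^4E_{ij'}.\end{aligned}\tag{4.6}$$
The only remaining case is $j=1$ with $n=2m+1$, and then $m\ge2$. In this case put $e^{t_1}=\omega^{-1}$ and
$$\begin{aligned}u_1&=I+\omega^4E_{12}+\omega^5E_{1\nu}+\omega E_{2\nu}-\omega^4E_{21'}-\omega^3E_{\nu1'},\\ w_1&=I-\omega^4E_{12}-\omega E_{2\nu}+\omega^3E_{\nu1'}.\end{aligned}\tag{4.7}$$
In both cases, multiplication gives $u_jw_j=I+\omega^8E_{jj'}$. Set $v_j=w_j(I-\Theta)$. Then $u_jv_j=I+\eta_j\in H$, where
$$\eta_0=-\Theta,\qquad\eta_j=\omega^8E_{jj'}-\Theta\quad(j\ge1).$$

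Choose the index $j$ at random, with probabilities $\pi_j=\omega^{-6}$ for $j\ge1$ and $\pi_0=1-m\omega^{-6}$. Then $\sum\pi_j\eta_j=0$. Independently, choose $D$ uniformly among the diagonal sign matrices with $D_{aa}=D_{a'a'}$ for all $a\le m$. Put $(t,u,v)=(t_j,Du_jD,Dv_jD)$ and
$$z^*=(X^*,S^*)=\mathbb E\big(e^{2t}u\Lambda u^T,\ e^{-2t}v^T\Lambda v\big).$$

*Membership in $K$.* We have $v_j-u_j^{-1}=u_j^{-1}\eta_j$, $D\eta_jD=\eta_j$ and $\mathbb E_D[Du_jD]=I$. For $j=0$ and in case (4.6), $u_j^{-1}\eta_j=\eta_j$. So the average of $\beta(u,v-u^{-1})$ over $D$ is $\beta(I,\eta_j)$.

In case (4.7), $u_1^{-1}\eta_1=\eta_1+\omega^6E_{12'}$. The average over $D$ then has the additional term
$$\omega^{10}\big[\beta(E_{12},E_{12'})-\beta(E_{21'},E_{12'})\big],$$
which is zero by Lemma 4.6.

Hence $\mathbb E\,\beta(u,v-u^{-1})=\beta(I,\sum\pi_j\eta_j)=0$. Averaging (4.4) gives $\ell(\delta z^*)\ge0$. This holds for every affine $\ell\ge0$ on $K$, so $\delta z^*$ lies in the closure of $K$. Since it is a positive definite pair, it lies in $K$.

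*The eigenvalues.* Define matrices with columns numbered $0,\dots,m$:
$$U=\big(e_\nu,\ \omega^{-1}e_1,\dots,\omega^{-1}e_m\big),\qquad\overline W=\big(e_\nu,\ \omega^{-1}e_{1'},\dots,\omega^{-1}e_{m'}\big),\qquad W=(I+\Theta)\overline W.$$
Then $U^TW=I$ and $v_jW=w_j\overline W$. By (4.6) and (4.7), as $\omega\to\infty$, both
$$\sqrt{\pi_j}\,e^{t_j}u_j^TU\qquad\text{and}\qquad\sqrt{\pi_j}\,e^{-t_j}w_j\overline W$$
tend to the matrix whose column $j$ is $e_\nu$ and whose other columns are zero. The matrix $D$ only changes the signs of the columns of $U$ and $W$. Therefore
$$U^TX^*U\to\lambda I_{m+1},\qquad W^TS^*W\to\lambda I_{m+1}.$$
By Lemma 3.1, $\lambda_{m+1}(z^*)\le\lambda+\varepsilon$ for large $\omega$. □

**Theorem 4.2.** *Let $n\ge4$, $d\ge2$ and $\tau>0$, and let $\varphi$ be as in Sect. 2.2. Then*
$$\gamma(n,d)=\min\{\lceil n/2\rceil,\ n+1-k(d)\},$$
*and the infimum is attained.*

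*Proof.* Theorem 3.1 gives the upper bound and its attainment. If $k(d)=n$, the lower bound is trivial.

Otherwise put $k=\max\{k(d),\lfloor n/2\rfloor+1\}$. Then $n/2<k<n$ and $d<(k+1)(k+2)$, and the claimed value is $n+1-k$.

Let $M$ have a $d$-model, with $\mathcal B_n(\tau)\subseteq M\subseteq K=\mathcal B_n(\gamma\tau)$. The set $K$ is convex by Lemma 3.2. Choose $\lambda$ with $\varphi(\lambda)<\tau$. Take $\Lambda_{\nu\nu}=\lambda$, and take the other diagonal entries so large that $(\Lambda,\Lambda)\in\mathcal B_n(\tau)$. Then (4.1) holds, and Theorem 4.1 gives
$$\gamma\tau\ge(n+1-k)\,\varphi(\lambda+\varepsilon).$$
Now let $\varepsilon\to0$ and $\varphi(\lambda)\to\tau$. □

Keeping the logarithmic term of (1.1) does not remove the obstruction.

**Corollary 4.1.** *Let $B_s(X,S)=\sum_i\big(\varphi_s(\lambda_i)-\frac12\log\lambda_i\big)$. Let $n\ge4$, $2\le d<n(n+1)$ and $1\le\gamma<\gamma(n,d)$. For all sufficiently large $\tau$, no set with a $d$-model lies between $\{B_s\le\tau\}$ and $\{B_s\le\gamma\tau\}$. In particular, the epigraph of $B_s$ has no $d$-model.*

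*Proof.* Put $r=sq-1$ and $P(z)=\sum_i\lambda_i(z)^{-r}$. For fixed $z$, we have $B_s(\delta z)\sim\delta^{-r}P(z)/(2sr)$ as $\delta\to0$.

As in the preceding proof, choose $\Lambda$ and $z^*$ in Theorem 4.1 with $P(z^*)>\gamma P(\Lambda,\Lambda)$. Given $\tau$, choose $\delta$ with $B_s(\delta\Lambda,\delta\Lambda)=\tau$. For large $\tau$, we then have $B_s(\delta z^*)>\gamma\tau$. A model would contradict Theorem 4.1, applied to the convex set $K=\{B_s\le\gamma\tau\}$.

A model of the epigraph would give a model of every sublevel set. Since $\gamma(n,d)\ge2$, this is excluded by the case $\gamma=1$. □

**Corollary 4.2.** *For $n\ge4$, the convex semialgebraic set*
$$\{(X,S):\ X,S\succ0,\ \operatorname{Tr}(X^{-1}S^{-1})\le1\}\subseteq\mathbb R^{n(n+1)}$$
*has no description by extra variables, LMIs and finitely many tame convex sets of dimension less than $n(n+1)$.*

*Proof.* Apply Theorem 4.2 with $\varphi(t)=t^{-2}$ and $d=n(n+1)-1$. □

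## 5. NUMERICAL VALUES

The table lists exact values given by (1.2). They do not depend on $q$, $s$ or $\tau$.

| Order $n$ | Loss for $d=2$ | Least $d$ with a smaller loss | Least $d$ with no loss |
|---|---|---|---|
| 4 | 2 | 20 | 20 |
| 5 | 3 | 20 | 30 |
| 10 | 5 | 56 | 110 |
| 20 | 10 | 156 | 420 |
| 100 | 50 | 2756 | 10100 |

## 6. CONCLUSION

For every order $n\ge4$ and every $d\ge2$, we have determined how well the power part of the barrier (1.1) can be modelled by LMIs and tame convex constraints in $d$ variables. One of two explicit models is always optimal. The first uses three LMIs and a few scalar constraints. The second uses the same barrier on the largest principal block that fits.

The lower bounds concern models that are valid for all positive definite pairs, as a modelling language requires. They do not concern models tailored to a bounded region, and they do not affect the iteration bounds of kernel-based algorithms. For $n=2$, Theorem 3.1 gives an exact model. For $n=3$ it gives $\gamma(3,d)\le2$, and we leave open the exact value for $d<12$.
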